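# The price of estimating the kernel in look-ahead estimation for Markov chains

Claude

*Autonomous unpublished manuscript*

**Abstract.** Azaïs, Henry and Péchoux proved that applying the transition kernel once to the empirical measure of a Markov chain never increases its asymptotic mean squared error. We ask what remains of this guarantee when the kernel has $d$ unknown parameters, estimated efficiently from the same trajectory. Call *regret* the excess of the asymptotic error over the Cramér–Rao bound. We show that $k$ steps of the fitted kernel can increase the regret, but only by a factor that is independent of the state space and of the mixing time. The worst-case factor is equivalent to $kd$ as $d\to\infty$, uniformly in $k$. For one step it lies between $d+1$ and $d+2$, and the worst ratio of the errors themselves lies between $2-\frac1{d+1}$ and $2-\frac1{d+2}$. We also show that sample splitting brings no asymptotic gain, characterise the finite kernels for which no parametric family causes a loss, and prove an improvement previously observed in simulations of a birth-and-death process.

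**AI disclosure.** This manuscript was produced by an AI system, without computer calculations. The simulated values it quotes come from [2].

## 1 Introduction

### 1.1 Problem formulation

Let $(X_i)_{1\le i\le n}$ be a stationary Markov chain on a countable set $\mathcal X$. Its kernel $P$ is irreducible, aperiodic and uniformly ergodic, with invariant distribution $\pi$. Measures are row vectors. An estimator of $\pi$ is assessed through its asymptotic mean squared error (MSE) in Euclidean norm,
$$\mathbf{MSE}_\infty(\tilde\pi_n)=\limsup_{n\to\infty}\,n\,\mathbf E\|\tilde\pi_n-\pi\|^2 .$$

Let $\hat\pi_n=n^{-1}\sum_i\delta_{X_i}$. When $P$ is known, one can use the *look-ahead estimator* $\hat\pi_nP^k$, whose asymptotic MSE we denote by $V_k$. Azaïs, Henry and Péchoux [2, Theorem 2.6] proved that
$$V_1\le V_0\ \text{ for every }P,\qquad V_{k+1}\le V_k\ \text{ for reversible }P. \tag{1}$$
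These inequalities hold although $P$ need not contract the Euclidean norm.

Suppose now that $P=P_{\theta^*}$ belongs to a family indexed by $\Theta\subset\mathbb R^d$. The natural substitute is the *plug-in look-ahead estimator* $\hat\pi_nP^k_{\hat\theta_n}$, where $\hat\theta_n$ is an efficient estimator computed from the same observations. Its asymptotic MSE is denoted by $W_k$. We study the following question.

> Does the guarantee (1) survive efficient estimation of the kernel? If it does not, how much can be lost with $d$ parameters and $k$ steps?

### 1.2 Look-ahead with an estimated kernel

For a known kernel, look-ahead estimators were studied by Henderson and Glynn [10]. McKeague and Wefelmeyer [12] proved variance reduction under reversibility. Geyer [7] showed that conditioning can increase the variance of a Markov chain average.

For an unknown kernel, one may compute the equilibrium of the fitted chain, as in [5, 6]. The plug-in look-ahead estimator was introduced in [2] to avoid this computation. The theory in [2] concerns a split sample, with one part used for $\theta^*$ and the other for $\pi$. The estimator without splitting is examined there only numerically. In a birth-and-death model, it beats $\hat\pi_n$ at every parameter value tried. To our knowledge, no general comparison between the two was available.

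### 1.3 Contribution

In Part I we write $W_k=V^*+R_k$, where $V^*$ is the Cramér–Rao bound and $R_k\ge0$ is the regret. The empirical estimator corresponds to $k=0$. Our main result, Theorem 2.3, concerns the supremum $C_{k,d}$ of $R_k/R_0$ over all kernels and all $d$-parameter families:
$$d+1\le C_{1,d}\le d+2,\qquad C_{k,d}\sim kd\quad(d\to\infty,\text{ uniformly in }k).$$
Theorem 2.4 deduces that one plug-in step can at worst double the asymptotic MSE, and that the constant $2$ is optimal. Reversibility is not assumed. We do not determine $C_{k,d}$ exactly for fixed $d$. We conjecture that it equals our lower bound $kd+1$.

Part II gives situations in which no loss occurs. In particular, Theorem 3.3 proves the improvement observed in [2] for all parameter values, including those at which every split estimator loses.

Some tools are classical. The score space and the influence function of $\hat\pi_n$ are those of Greenwood and Wefelmeyer [8]. The decomposition $W_k=V^*+R_k$ is an instance of the orthogonality principle of Hausman [9] and Pierce [13]. For $k=1$ we use a Cauchy–Binet identity of the kind that underlies least squares and volume sampling [3, 4]. The new work consists in bounding the action of $P^k$ on the directions orthogonal to the scores.

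# Part I. Arbitrary parametric family: a worst-case approach

## 2 Regret of plug-in look-ahead estimators

### 2.1 Plug-in estimation from the whole trajectory

We write $P(x,y)$ for the probability of moving from $x$ to $y$. All Hilbert norms are denoted by $\|\cdot\|$. The score space is
$$\mathcal H=\Big\{h\in L^2(\pi\otimes P):\ \sum_yP(x,y)h(x,y)=0\text{ for all }x\Big\},$$
with inner product $\langle g,h\rangle=\mathbf E[(gh)(X_1,X_2)]$. For a function $\phi$ of two states, put $M_n(\phi)=n^{-1/2}\sum_{i<n}\phi(X_i,X_{i+1})$.

By uniform ergodicity, $Z=\sum_{j\ge0}P^j$ is a bounded operator on the space $\ell^1_0$ of summable vectors of zero mass. For $h\in\mathcal H$, set
$$\xi_h(y)=\sum_x\pi(x)P(x,y)h(x,y),\qquad u_h=\xi_hZ .$$
Thus $u_h$ is the unique solution in $\ell_0^1$ of $u-uP=\xi_h$.

**Condition 1.** The point $\theta^*$ is interior to $\Theta$. There is a score $s=(s_1,\dots,s_d)$, with linearly independent components in $\mathcal H$, such that
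$$\sum_{x,y}\pi(x)\Big|P_\theta(x,y)-P(x,y)\big(1+(\theta-\theta^*)^{\mathsf T}s(x,y)\big)\Big|=o(\|\theta-\theta^*\|).$$
Moreover, $\|(\mu-\nu)(P_\theta^k-P^k)\|\le\omega(\theta)\|\mu-\nu\|$ for all probability vectors $\mu,\nu$, where $\omega$ is bounded and tends to $0$ at $\theta^*$.

The second requirement follows from Condition 1 of [2]. On a finite space it follows from the first requirement.

**Condition 2.** With $\mathcal I=(\langle s_i,s_j\rangle)_{i,j}$, the difference $\sqrt n(\hat\theta_n-\theta^*)-M_n(\mathcal I^{-1}s)$ tends to $0$ in $L^2$.

Let $T=\operatorname{span}(s_1,\dots,s_d)$ be the tangent space. The next result covers all our examples.

**Proposition 2.1.** *Let $\mathcal X$ be finite, and let $\Theta$ be compact and convex with $\theta^*$ in its interior. If $\theta\mapsto P_\theta$ is affine and injective, both conditions hold for every $k$ with the maximum likelihood estimator (conditional on $X_1$). Every subspace of $\mathcal H$ is the tangent space of such a family.*

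*Proof.* See Appendix A.1.

### 2.2 Asymptotic expansion of the mean squared error

Choose orthonormal bases $\mathcal B$ of $T$ and $\mathcal B^\perp$ of $T^\perp\subset\mathcal H$, and define
$$V^*=\sum_{h\in\mathcal B}\|u_h\|^2,\qquad R_k=\sum_{h\in\mathcal B^\perp}\|u_hP^k\|^2 . \tag{2}$$
These sums do not depend on the bases. On a finite space, $u_{s_j}$ is the derivative in $\theta_j$ of the invariant distribution, so $V^*$ is the Cramér–Rao bound for $\pi$.

**Proposition 2.2.** *Assume Condition 1.*

*(i) Under Condition 2, $W_k=V^*+R_k$. Moreover, $V_0=V^*+R_0$ and $R_k\le V_k$.*

*(ii) Instead of Condition 2, assume that $\mathbf E\|\hat\theta_n-\theta^*\|^3=O(n^{-3/2})$ and that $n\mathbf E[(\hat\theta_n-\theta^*)(\hat\theta_n-\theta^*)^{\mathsf T}]\to\Sigma$. Let $A$ be the gradient of $\pi P_\theta^k$ at $\theta^*$, and let $c^2=\operatorname{Tr}(A^{\mathsf T}\Sigma A)$. Then*
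$$\mathbf{MSE}_\infty\big(\hat\pi_nP^k_{\hat\theta_n}\big)\le\big(\sqrt{V_k}+c\big)^2=\inf_{0<\alpha<1}\Big(\frac{V_k}{1-\alpha}+\frac{c^2}{\alpha}\Big).$$

*Proof.* See Appendix A.2.

The expression under the infimum is the asymptotic MSE obtained by reserving a fraction $\alpha$ of the sample for $\theta^*$ [2, Appendix B.5]. Using the whole trajectory twice is therefore at least as good as the best split, even when $\hat\theta_n$ is inefficient.

### 2.3 Worst-case inflation of the error

For $k,d\ge1$, let $C_{k,d}$ be the smallest constant such that $R_k\le C_{k,d}R_0$ for every state space, every kernel $P$ and every $d$-dimensional subspace $T\subset\mathcal H$. The norm of $P$ on vectors of zero mass can be arbitrarily large, so even the finiteness of $C_{k,d}$ requires proof.

**Theorem 2.3.** *For all $k,d\ge1$:*

*(i) $C_{k,d}\ge kd+1$;*

*(ii) $C_{1,d}\le d+2$;*

*(iii) $C_{k,d}\le\big(1+\sqrt{1+4k(d+2)}\big)^2$.*

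*Furthermore:*

*(iv) $\displaystyle\lim_{d\to\infty}\ \sup_{k\ge1}\Big|\frac{C_{k,d}}{kd}-1\Big|=0$.*

*Proof.* See Appendices A.3 to A.5.

For a fixed family, $R_k\le V_k$ tends to zero geometrically as $k$ grows. The theorem describes how far the regret can rise before this decay sets in. Its consequence for the total error is as follows.

**Theorem 2.4.** *Under Conditions 1 and 2, $W_k\le V_0+(1-1/C_{k,d})V_k$. In particular, for every kernel,*
$$W_1\le\Big(2-\frac1{d+2}\Big)V_0,$$
*and $W_k<2V_0$ for every $k$ if $P$ is reversible.*

*Conversely, for all $k,d\ge1$, there are affine $d$-parameter families on finite sets for which $W_k/V_0$ is arbitrarily close to $2-\frac1{d+1}$.*

*Proof.* See Appendix A.6.

A single unknown parameter can thus make one look-ahead step increase the error by almost one half, and never by more than two thirds. For large $d$, the worst one-step ratio is $2-1/d+O(d^{-2})$.

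# Part II. Guaranteed improvement: a structural approach

In this part, $\mathcal X$ is finite.

## 3 Reduction of the asymptotic mean squared error

### 3.1 Guarantees valid for every parametric family

**Proposition 3.1.** *Fix $P$ and $k$. The inequality $R_k\le R_0$ holds for every subspace $T$ if and only if $\|u_hP^k\|\le\|u_h\|$ for every $h\in\mathcal H$. This is the case when $P$ is doubly stochastic. On the other hand, there is a one-parameter family of reversible kernels on three states for which $W_1>V_0$.*

*Proof.* See Appendix B.1.

The guarantee can be restored for all kernels by changing the step. Let $\Lambda_\theta$ be the diagonal matrix with entries $(1+\sum_xP_\theta(x,y))^{-1}$, $y\in\mathcal X$, and put
$$B_\theta=I-(I-P_\theta)\Lambda_\theta(I-P_\theta)^{\mathsf T}.$$
This is one Landweber iteration [11] for the invariance equation, with a normalisation similar to that of [1]. It uses columns of the kernel as well as rows, and its output need not be a probability vector.

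**Proposition 3.2.** *Under Conditions 1 and 2, $\mathbf{MSE}_\infty(\hat\pi_nB_{\hat\theta_n})\le V_0$. The inequality is strict unless $V_0=V^*$.*

*Proof.* See Appendix B.2.

### 3.2 The birth-and-death process

We return to the model of [2, Section 5] on $\{0,\dots,L\}$, with $L\ge2$. Its kernel is $P=\varepsilon I+(1-\varepsilon)\bar P$, where $\varepsilon\in\,]0,1[$ is known. The walk $\bar P$ leaves each endpoint with probability one. From any other state it moves up with probability $\theta$ and down with probability $1-\theta$. The estimator of $\theta$ used in [2] is the maximum likelihood estimator on $[0,1]$, so Proposition 2.1 applies.

**Theorem 3.3.** *For all $L\ge2$ and $\theta,\varepsilon\in\,]0,1[$, we have $W_1<V_0$. If $\rho=\theta/(1-\theta)<1$, then*
$$\lim_{L\to\infty}\lim_{\varepsilon\to0}\frac{W_1}{V_0}=1-\frac{3\rho^2(1-\rho)}{(1+\rho)^2}.$$

*Proof.* See Appendix B.3.

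In the same limit, every split estimator loses to $\hat\pi_n$ when $\theta$ is below about $0.289$ [2, Proposition 5.6]. That threshold is therefore caused by the splitting.

At $\theta=0.4$, our formulas give the limits $W_1=14/5$ and $V_0/W_1=25/21\approx1.190$. The simulations in [2, Table 3], with $L=40$, $\varepsilon=0.01$ and $n=10^4$, gave $2.80$ and $1.194$.

## A Proofs of Section 2

### A.1 Proof of Proposition 2.1

An entry of $P_\theta$ that vanishes at the interior point $\theta^*$ vanishes identically. Hence $P_\theta=P\,(1+(\theta-\theta^*)^{\mathsf T}s)$ entrywise, with linearly independent $s_j\in\mathcal H$, and Condition 1 holds. Conversely, this formula defines a family on a small ball around $\theta^*$ for any basis $s$ of a given subspace.

For $t\ge-1$ in a bounded range, $\log(1+t)\le t-ct^2$ with some $c>0$. By the fourth-moment bound for ergodic averages of a finite chain, $\sum_{i<n}(ss^{\mathsf T})(X_i,X_{i+1})\succeq n\mathcal I/2$ outside an event of probability $O(n^{-2})$. Outside that event, comparing the likelihoods at $\hat\theta_n$ and $\theta^*$ gives
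$$\sqrt n\|\hat\theta_n-\theta^*\|\le C\|M_n(s)\|.$$
Since $\Theta$ is bounded, $\sqrt n(\hat\theta_n-\theta^*)$ is bounded in $L^4$. A Taylor expansion of the likelihood equation gives the convergence of Condition 2 in probability. The $L^4$ bound upgrades it to $L^2$. ∎

### A.2 Proof of Proposition 2.2

Put $\psi(x,y)=(\delta_y-P(x,\cdot))Z$ and $v_x=(\delta_x-\pi)Z$. Both are bounded in $\ell^1$, and $\psi(x,y)=\delta_x-\pi+v_y-v_x$. Consequently,
$$\sqrt n(\hat\pi_n-\pi)P^k=M_n(\psi P^k)+O(n^{-1/2})\quad\text{in }\ell^1 .$$
The martingale increments are bounded, so $\sqrt n\|\hat\pi_n-\pi\|$ is bounded in $L^4$.

Let $\psi_z^k\in\mathcal H$ be the coordinate $z$ of $\psi P^k$, and write $\psi_z=\psi^0_z$. Since $\mathbf E[h\psi]=\xi_hZ$,
$$\langle\psi^k_z,h\rangle=(u_hP^k)(z)\qquad(h\in\mathcal H). \tag{3}$$
Parseval's identity now gives
$$V_k=\sum_z\|\psi_z^k\|^2=\sum_{h\in\mathcal B\cup\mathcal B^\perp}\|u_hP^k\|^2,\qquad R_k=\sum_z\operatorname{dist}(\psi_z^k,T)^2 . \tag{4}$$
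This proves that $V_0=V^*+R_0$ and $R_k\le V_k$.

Next, $\pi P_\theta^k-\pi=\sum_{i<k}\pi(P_\theta-P)P_\theta^i$. By Condition 1, $\pi(P_\theta-P)$ is differentiable in $\ell^1$ at $\theta^*$, with partial derivatives $\xi_{s_j}$. Each row of $P_\theta$ is continuous in $\ell^1$ at $\theta^*$. So $\pi P_\theta^k$ is differentiable in $\ell^1$ at $\theta^*$, with partial derivatives
$$A_j=\sum_{i<k}\xi_{s_j}P^i=u_{s_j}(I-P^k).$$
Write
$$\hat\pi_nP^k_{\hat\theta_n}-\pi=(\hat\pi_n-\pi)P^k+(\hat\theta_n-\theta^*)^{\mathsf T}A+E_n .$$
Then $\|E_n\|\le\tilde\omega(\hat\theta_n)\big(\|\hat\pi_n-\pi\|+\|\hat\theta_n-\theta^*\|\big)$, where $\tilde\omega$ is bounded and tends to $0$ at $\theta^*$.

The variables $n\|\hat\theta_n-\theta^*\|^2$ are uniformly integrable. In case (i), this follows from the martingale central limit theorem and the convergence of second moments. In case (ii), it follows from the third-moment bound. Thus $\sqrt nE_n\to0$ in $L^2$, and Minkowski's inequality proves (ii).

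Under Condition 2, the normalised error is $M_n(\phi)+o_{L^2}(1)$, with $\phi=\psi P^k+(\mathcal I^{-1}s)^{\mathsf T}A$. If $\Pi$ is the orthogonal projection on $T$, then
$$\mathbf E[h\phi]=u_hP^k+u_{\Pi h}(I-P^k).$$
This equals $u_h$ for $h\in T$, and $u_hP^k$ for $h\in T^\perp$. By Parseval's identity, $W_k=\mathbf E\|\phi\|^2=V^*+R_k$. ∎

### A.3 Proof of Theorem 2.3(i)

Attach $d+1$ directed loops to a state $o$. Apart from $o$, each of the first $d$ loops contains $k$ states, and the last contains $N\ge k$ states. From $o$, the chain enters each loop with probability $p<1/(d+1)$ and otherwise stays at $o$. It runs through the loops deterministically. Only the row of $o$ is random, so $\dim\mathcal H=d+1$.

Let $u$ equal $1$ at $o$ and on the short loops, and $-(kd+1)/N$ on the long loop. Then $u$ has zero mass, and $u-uP$ is supported on the successors of $o$. Hence $u=u_h$, with $h(o,y)=(u-uP)(y)/(\pi(o)P(o,y))$.

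Take $T=h^\perp$, which has dimension $d$. Then
$$\frac{R_k}{R_0}\ge\frac{(uP^k)(o)^2}{\|u\|^2}\ \xrightarrow[p\to0]{}\ \frac{(kd+1)^2(1-k/N)^2}{kd+1+(kd+1)^2/N}.$$
Letting $N\to\infty$ gives the claim. ∎

### A.4 Proof of Theorem 2.3(ii)

A countable family $(g_e)$ in a Hilbert space is a *Parseval frame* if $\sum_e\langle g_e,h\rangle^2=\|h\|^2$ for every $h$. By (3) and (4), any Parseval frame of $T^\perp$ may replace $\mathcal B^\perp$ in (2). We construct one whose members all satisfy the required inequality.

**Lemma A.1.** *Let $(g_e)$ be a Parseval frame of a Hilbert space, and let $T$ be a subspace of dimension $d$. Then $T^\perp$ has a Parseval frame each of whose members is a linear combination of $d+1$ of the $g_e$.*

*Proof.* Let $t_1,\dots,t_d$ be an orthonormal basis of $T$. For each set $E$ of $d+1$ indices, define $h_E$ by
$$\langle h_E,h\rangle=\det\big(\langle g_e,h\rangle,\langle g_e,t_1\rangle,\dots,\langle g_e,t_d\rangle\big)_{e\in E}.$$
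Expansion along the first column shows that $h_E\in\operatorname{span}(g_e:e\in E)$. Taking $h=t_j$ shows that $h_E\perp T$. Apply the Cauchy–Binet formula to finite subfamilies and pass to the limit. It shows that $\sum_E\langle h_E,h\rangle^2$ is the Gram determinant of $(h,t_1,\dots,t_d)$, which equals $\|h\|^2$ for $h\perp T$. ∎

Call *dipole* a vector $\delta_y-\delta_{y'}$ with $y\ne y'$.

**Lemma A.2.** *Let $u\in\ell^1$. If $u-uP$ is a linear combination of $m$ dipoles, then $\|uP\|^2\le(m+1)\|u\|^2$.*

*Proof.* View the dipoles as the edges of a graph, and let $S$ be the set of their endpoints. Since $uP=u$ outside $S$ and $P$ contracts $\ell^1$,
$$\sum_S|uP|\le\sum_S|u|. \tag{5}$$
Let $S_j$ be the connected components of the graph and $n_j\ge2$ their sizes. Then $\sum_j(n_j-1)\le m$.

The vectors $u$ and $uP$ give the same mass to $S_j$. Call its absolute value $\sigma_j$, and order the components so that $\sigma_1$ is largest. Write
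$$\ell_j:=\sum_{S_j}|u|=\sigma_j+2b_j,\qquad\sum_{S_j}|uP|=\sigma_j+2t_j,\qquad b_j,t_j\ge0 .$$
By (5), $\sum_jt_j\le b:=\sum_jb_j$. On $S_j$, the positive and negative parts of $uP$ have masses $\sigma_j+t_j$ and $t_j$, in some order. Therefore
$$\sum_S(uP)^2\le\sum_j\big[(\sigma_j+t_j)^2+t_j^2\big]\le\sum_j\sigma_j^2+2\sigma_1b+2b^2\le\Big(\ell_1+\sqrt2\sum_{j\ge2}b_j\Big)^2+\sum_{j\ge2}\sigma_j^2 .$$
Apply the Cauchy–Schwarz inequality to the first term, with weights $n_1$ and $n_j/2$ for $j\ge2$. These weights sum to at most $m+1$, and each $n_j$ is at most $m+1$. We obtain
$$\sum_S(uP)^2\le(m+1)\Big[\frac{\ell_1^2}{n_1}+\sum_{j\ge2}\frac{4b_j^2+\sigma_j^2}{n_j}\Big]\le(m+1)\sum_j\frac{\ell_j^2}{n_j}\le(m+1)\sum_Su^2 .$$
Adding the coordinates outside $S$ finishes the proof. ∎

For a state $x$ and an unordered pair of distinct successors $y,y'$ of $x$, let $e=(x,\{y,y'\})$. Set $w_e=\pi(x)P(x,y)P(x,y')$ and
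$$g_e=\sqrt{w_e}\,\Big(\frac{\mathbf 1_{(x,y)}}{\pi(x)P(x,y)}-\frac{\mathbf 1_{(x,y')}}{\pi(x)P(x,y')}\Big)\in\mathcal H .$$
Then $\langle g_e,h\rangle=\sqrt{w_e}\,(h(x,y)-h(x,y'))$. The pairwise formula for the variance shows that $(g_e)$ is a Parseval frame of $\mathcal H$. Moreover, $\xi_{g_e}=\sqrt{w_e}(\delta_y-\delta_{y'})$.

For each member $h$ of the frame given by Lemma A.1, the vector $u_h-u_hP=\xi_h$ is thus a combination of $d+1$ dipoles. Lemma A.2 gives $\|u_hP\|^2\le(d+2)\|u_h\|^2$. Summing over the frame gives $R_1\le(d+2)R_0$. ∎

### A.5 Proof of Theorem 2.3(iii) and (iv)

We bound each coordinate of the regret separately. Fix $y\in\mathcal X$ and put
$$f(x)=P^k(x,y),\qquad\alpha_x=\frac{\pi(x)}{\pi(y)},\qquad\chi_x=\psi_x-\alpha_x\psi_y .$$
Invariance gives $\sum_xf(x)\alpha_x=1$. For the chain started at $X_0=x$, let $\tau=\inf\{t\ge0:X_t=y\}$. Let $G(x,z)$ be the expected number of visits to $z$ at times $t<\tau$.

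#### A.5.1 A Hardy-type inequality

Let $F$ be finitely supported with $F(y)=0$, and let $g=GF$. Then $g$ is bounded, $g(y)=0$, and
$$g-Pg=F-\frac{\pi(F)}{\pi(y)}\mathbf 1_y,$$
where the value at $y$ is forced by $\pi(g-Pg)=0$.

The function $(x,x')\mapsto g(x')-Pg(x)$ belongs to $\mathcal H$. Its inner product with $h$ is $\xi_h(g)=u_h(g-Pg)$. By (3), this function is therefore $\sum_xF(x)\chi_x$, and
$$\Big\|\sum_xF(x)\chi_x\Big\|^2=\pi(g^2)-\pi\big((Pg)^2\big)=2\pi(gF)-\pi(F^2)-\frac{\pi(F)^2}{\pi(y)}. \tag{6}$$
In particular, for $x\ne y$,
$$\|\chi_x\|^2=\pi(x)\big(2G(x,x)-1-\alpha_x\big)\ge\pi(x)(1-\alpha_x). \tag{7}$$
The lower bound also holds at $x=y$, where both sides vanish.

**Lemma A.3.** *For every $h\in\mathcal H$, $\ \sum_xf(x)\langle\chi_x,h\rangle^2/\pi(x)\le4k\|h\|^2$.*

*Proof.* Let $U=Gf$. By the Markov property, $U(x)=\mathbf E_x\#\{t<\tau:X_{t+k}=y\}$. Each such $t$ satisfies $\tau-k\le t<\tau$, so $0\le U\le k$.

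Take $F=\varphi f$, where $\varphi$ is finitely supported and $\varphi(y)=0$. Then $|g|\le\|\varphi\|_\infty U$, so $g^2/U$ is bounded under the convention $0/0=0$. Outside $y$, we have $g=Pg+\varphi f$ and $U=PU+f$. Hence $q=U/(U+k)$ and $q'=PU/(PU+k)$ satisfy $q-q'\ge f/(4k)$ there. By the Cauchy–Schwarz inequality,
$$\frac{g^2}{q}\le\frac{(Pg)^2}{q'}+\frac{\varphi^2f^2}{q-q'} .$$
Combining this with $(Pg)^2\le PU\cdot P(g^2/U)$ gives
$$g^2+k\,\frac{g^2}{U}\le(Pg)^2+k\,P\Big(\frac{g^2}{U}\Big)+4k\varphi^2f .$$
This also holds at $y$, where the left side vanishes. Integrating against $\pi$ and using (6),
$$\Big\|\sum_x\varphi(x)f(x)\chi_x\Big\|^2\le4k\,\pi(\varphi^2f).$$
To conclude, take the inner product with $h$, choose $\varphi(x)=\langle\chi_x,h\rangle/\pi(x)$ on a finite set, and let that set increase to $\mathcal X$. ∎

#### A.5.2 The explicit bound

Put $r_x=\operatorname{dist}(\psi_x,T)$, so that $R_0=\sum_xr_x^2$. Let $h\perp T$ be a unit vector and let $u=u_h$. We shall find numbers $\lambda_x\ge0$ such that
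$$|u(x)|\le\sqrt{\lambda_x}\,r_x+\alpha_xr_y\ \text{ for all }x,\qquad\sum_xf(x)\lambda_x\le K, \tag{8}$$
with $K$ independent of $y$ and $h$.

This suffices. Indeed, sum the first inequality against $f$ and take the supremum over $h$. By (3),
$$\operatorname{dist}(\psi_y^k,T)\le r_y+\sqrt K\Big(\sum_xP^k(x,y)r_x^2\Big)^{1/2}.$$
Minkowski's inequality in $y$ and (4) then give
$$R_k\le(1+\sqrt K)^2R_0 . \tag{9}$$

Let $\mathcal F=\operatorname{span}(T,h,\psi_y)$, whose dimension is at most $m:=d+2$. Define
$$\beta_x=\frac{\|\Pi_{\mathcal F}\chi_x\|^2}{\pi(x)},\qquad D_x=\frac{\operatorname{dist}(\chi_x,\mathcal F)^2}{\pi(x)} .$$
Lemma A.3, summed over an orthonormal basis of $\mathcal F$, gives
$$\sum_xf(x)\beta_x\le4km. \tag{10}$$
The subspaces $\mathbb Rh$ and $\mathcal F^\perp$ of $T^\perp$ are orthogonal, and $\psi_x-\chi_x\in\mathcal F$. Together with (3), this yields
$$r_x^2\ge u(x)^2+\pi(x)D_x,\qquad u(x)=\langle\chi_x,h\rangle+\alpha_xu(y). \tag{11}$$

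Choose $\lambda_x=\min(1,\alpha_x+\beta_x)$. By (7), $D_x\ge1-\lambda_x$. If $\lambda_x<1$, then $\langle\chi_x,h\rangle^2\le\pi(x)\beta_x\le\pi(x)\lambda_x$. Split $u(x)$ into $\lambda_xu(x)$ and $(1-\lambda_x)u(x)$, and apply (11) to the second part:
$$\begin{aligned}|u(x)|&\le\lambda_x|u(x)|+(1-\lambda_x)\sqrt{\lambda_x\pi(x)}+\alpha_xr_y\\&\le\sqrt{\lambda_x}\,\big(u(x)^2+(1-\lambda_x)\pi(x)\big)^{1/2}+\alpha_xr_y\\&\le\sqrt{\lambda_x}\,r_x+\alpha_xr_y .\end{aligned}$$
By (10), condition (8) holds with $K=1+4km$. This proves (iii). ∎

#### A.5.3 The sharp asymptotic constant

The factor $4$ can be removed for the states whose fluctuations lie almost entirely in $\mathcal F$.

**Lemma A.4.** *Let $0<\gamma\le1/4$, $\eta=\gamma^7/40$ and $\mathcal A=\{x:D_x\le\eta,\ \alpha_x\le\eta\}$. Then $\sum_{\mathcal A}f\le(1+12\gamma)km$.*

*Proof.* Note that $y\notin\mathcal A$.

*Step 1: states with many returns.* If $x\in\mathcal A$ and $G(x,x)>1/\gamma$, then (7) gives $\beta_x\ge2/\gamma-1-2\eta\ge1/\gamma$. By (10), these states contribute at most $4\gamma km$ to $\sum_{\mathcal A}f$.

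*Step 2: a bound for finite subsets.* Let $B\subset\mathcal A$ be finite. Let $Q$ be the kernel of the chain watched on $B\cup\{y\}$. The restriction of $\pi$ is invariant for $Q$, and the restriction of $G$ to $B\times B$ is $(I-Q|_{B\times B})^{-1}$. For $z\in B$, put
$$c(z)=\sum_{x\in B}Q(x,z),\qquad\zeta_z=\chi_z-\sum_{x\in B}Q(x,z)\chi_x .$$
Let $a$ be a function on $B\cup\{y\}$ with $a(y)=0$. Apply (6) to $F=(a-Qa)\mathbf 1_B$, for which $GF=a$ on $B$ and $\pi(F)=\pi(y)Qa(y)$. This gives
$$\Big\|\sum_{z\in B}a(z)\zeta_z\Big\|^2=\sum_{x\in B\cup\{y\}}\pi(x)\big(a(x)^2-(Qa)(x)^2\big). \tag{12}$$
The Gram matrix of the vectors $\zeta_z/\sqrt{\pi(z)}$ is therefore at most the identity. So the numbers $\ell_z=\|\Pi_{\mathcal F}\zeta_z\|^2/\pi(z)$ sum to at most $m$.

Take $a=\mathbf 1_z$ in (12). Since $\pi(x)Q(x,z)\le\pi(z)$,
$$\|\zeta_z\|^2\ge\pi(z)\big(1-c(z)-\alpha_z\big).$$
On the other hand, the triangle and Cauchy–Schwarz inequalities give
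$$\operatorname{dist}(\zeta_z,\mathcal F)\le\sqrt\eta\Big(\sqrt{\pi(z)}+\sum_{x\in B}Q(x,z)\sqrt{\pi(x)}\Big)\le\sqrt{\eta\pi(z)}\,\big(1+\sqrt{c(z)}\big).$$
These two bounds show that $(1-c(z))_+\le\ell_z+5\eta$.

Let $v\ge0$ be supported on $B$. Summing the identity $v=Gv-Q(Gv)$ over $B$ gives $\sum_Bv=\sum_{z\in B}(1-c(z))\,Gv(z)$. Hence, for every $t\ge0$,
$$\sum_Bv\le t\,(m+5\eta|B|)+\sum_{z\in B}\big(Gv(z)-t\big)_+ . \tag{13}$$

*Step 3: random thinning.* Let $\mathcal A'$ be a finite set of states $x\in\mathcal A$ with $f(x)>0$ and $G(x,x)\le1/\gamma$. Put $\sigma=\sum_{\mathcal A'}f$ and $J=4\gamma^{-6}$. Include each $x\in\mathcal A'$ in $B$ independently with probability $p_x=\min(1,Jf(x)/k)$, and set $v(x)=f(x)/p_x$ on $B$. Then
$$\mathbf E\sum_Bv=\sigma,\qquad\mathbf E|B|\le J\sigma/k .$$

The sum $Gv(z)=\sum_xG(z,x)v(x)$ has independent terms, and its mean is at most $Gf(z)\le k$. Since $G(z,x)\le G(x,x)$, every term with $p_x<1$ lies in $[0,b]$, where $b=k/(\gamma J)\le\gamma k$. The other terms are deterministic.

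Conditionally on $z\in B$, the sum therefore has mean at most $k+b$ and variance at most $bk$. Its fourth central moment is at most $3b^2k^2+b^3k\le4b^2k^2$. Take $t=(1+2\gamma)k$. The inequality $(w-\gamma k)_+\le w^4/(\gamma k)^3$ gives
$$\mathbf E\big[(Gv(z)-t)_+\,\big|\,z\in B\big]\le\frac{4b^2k^2}{(\gamma k)^3}=\frac{\gamma k}{J}.$$
Taking expectations in (13),
$$\sigma\le(1+2\gamma)km+10\eta J\sigma+\gamma\sigma=(1+2\gamma)km+2\gamma\sigma .$$
Thus $\sigma\le(1+8\gamma)km$. Take the supremum over $\mathcal A'$ and add the contribution of Step 1. ∎

We now make a second choice in (8):
$$\lambda_x=1\ \text{ if }D_x\le\eta,\qquad\lambda_x=\frac{\langle\chi_x,h\rangle^2}{\eta\,\pi(x)}\ \text{ if }D_x>\eta .$$
The first inequality in (8) follows from (11). For the second, consider three groups of states.

- By Lemma A.4, the states of $\mathcal A$ contribute at most $(1+12\gamma)km$ to $\sum f\lambda$.
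- Those with $D_x\le\eta<\alpha_x$ contribute at most $1/\eta$, because $\sum f\alpha=1$.
- By Lemma A.3, those with $D_x>\eta$ contribute at most $4k/\eta$.

So (9) holds with $K=(1+12\gamma)k(d+2)+5k/\eta$. It follows that
$$\limsup_{d\to\infty}\ \sup_{k\ge1}\frac{C_{k,d}}{kd}\le1+12\gamma .$$
Letting $\gamma\to0$ and using (i) proves (iv). ∎

### A.6 Proof of Theorem 2.4

By Proposition 2.2,
$$W_k-V_0=R_k-R_0\le(1-1/C_{k,d})R_k\le(1-1/C_{k,d})V_k .$$
The upper bounds follow from (1) and Theorem 2.3.

For the converse, take a deterministic path $1\to2\to\dots\to N$ with $N>k$, and add $d+1$ further states, called leaves. From $N$, the chain goes to $1$ with probability $1-p$, and to each leaf with probability $p/(d+1)$. Every leaf leads to $1$. The cycles have lengths $N$ and $N+1$, so the chain is aperiodic. Let $p$ be known, and let the parameter describe how the probability $p$ is shared among the leaves.

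The space $T$ consists of the functions supported on the transitions from $N$ to the leaves whose values sum to zero. For such $h$, we have $\xi_hP=0$, so $u_h=\xi_h$ and $\|u_h\|^2=\pi(N)\,p\,\|h\|^2/(d+1)$. Hence
$$V^*=\pi(N)\,p\,\frac d{d+1}.$$
The space $T^\perp$ is spanned by the centred indicator of a move from $N$ to a leaf. If $\nu$ is the uniform law on the leaves, then
$$R_0=\pi(N)p(1-p)\|\nu-\pi\|^2,\qquad R_k=\pi(N)p(1-p)\|\delta_k-\pi\|^2 .$$
Since $\|\pi\|^2\le1/N$,
$$\lim_{N\to\infty}\frac{W_k}{V_0}=\frac{d+(d+1)(1-p)}{d+1-p}.$$
This tends to $2-\frac1{d+1}$ as $p\to0$. ∎

## B Proofs of Section 3

### B.1 Proof of Proposition 3.1

Sufficiency follows from (2). Doubly stochastic kernels contract the Euclidean norm by Jensen's inequality.

Conversely, suppose that $\|u_hP^k\|>\|u_h\|$. Let $\mathcal N$ be the null space of the map $g\mapsto u_g$. We may assume that $h$ is a unit vector of $\mathcal N^\perp$. For $T=\mathcal N^\perp\cap h^\perp$, formula (2) gives $R_k=\|u_hP^k\|^2>\|u_h\|^2=R_0$.

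For the last claim, take
$$P=\frac1{20}\begin{pmatrix}0&20&0\\1&18&1\\0&1&19\end{pmatrix},\qquad u=(1,1,-2).$$
The middle row has full support, so every vector of zero mass is of the form $u_h$. Thus $\dim\mathcal N^\perp=2$ and $\dim T=1$. Also, $uP=(1,36,-37)/20$ has squared norm $2666/400$, which exceeds $\|u\|^2=6$. The affine family with tangent space $T$ consists of birth-and-death kernels, which are reversible. ∎

### B.2 Proof of Proposition 3.2

Write $B=B_{\theta^*}$. We have $\pi B_\theta-\pi=\pi(P_\theta-P)\Lambda_\theta(I-P_\theta)^{\mathsf T}$, whose partial derivatives at $\theta^*$ are $u_{s_j}(I-B)$. The argument of Appendix A.2 therefore applies with $B_\theta$ in place of $P^k_\theta$. It gives the asymptotic MSE
$$V^*+\sum_{h\in\mathcal B^\perp}\|u_hB\|^2 .$$

The matrix $B$ is symmetric. By the Cauchy–Schwarz inequality,
$$0\le u(I-B)u^{\mathsf T}=\sum_y\frac{\big(u(y)-\sum_xu(x)P(x,y)\big)^2}{1+\sum_xP(x,y)}\le\sum_y\Big(u(y)^2+\sum_xu(x)^2P(x,y)\Big)=2\|u\|^2 .$$
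Equality on the left forces $u\in\mathbb R\pi$. Equality on the right forces $u(x)=-u(y)$ whenever $P(x,y)>0$, and hence $u=0$ by irreducibility and aperiodicity.

The spectrum of $B$ thus lies in $]-1,1]$, and the eigenspace of $1$ is $\mathbb R\pi$. So $\|uB\|<\|u\|$ for every nonzero $u$ of zero mass. The result follows from $V_0=V^*+R_0$. ∎

### B.3 Proof of Theorem 3.3

**Reduction to two dipoles.** For interior $x$, the score is $s(x,x+1)=1/\theta$ and $s(x,x-1)=-1/(1-\theta)$. It vanishes on all other transitions. An orthogonal basis of $\mathcal H$ is formed by:

- the functions $m_x(x',y)=\mathbf 1_{\{x'=x\}}(\mathbf 1_{\{y=x\}}-\varepsilon)$, for $0\le x\le L$;
- the restrictions $s^x$ of $s$ to the rows $x=1,\dots,L-1$.

The $m_x$ lie in $T^\perp$. They satisfy $\|m_x\|^2=\pi(x)\varepsilon(1-\varepsilon)$ and $u_{m_x}=\varepsilon\pi(x)(\delta_x-\pi)$. Their total contribution to $R_0-R_1$ is
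$$\frac\varepsilon{1-\varepsilon}\sum_x\pi(x)\big(1-\|P(x,\cdot)\|^2\big)>0 .$$

Apply Lemma A.1 with $d=1$ in the span of the $s^x$. Since $\langle s^x,s\rangle$ is proportional to $\pi(x)$, the rest of $T^\perp$ has a Parseval frame made of multiples of $s^x/\pi(x)-s^{x'}/\pi(x')$, with $x<x'$. The corresponding $u_h$ is a multiple of the zero-mass solution $u$ of
$$u-u\bar P=\xi:=-\delta_{x-1}+\delta_{x+1}+\delta_{x'-1}-\delta_{x'+1}.$$
Since $uP=\varepsilon u+(1-\varepsilon)u\bar P$, it suffices to prove that $\|u\bar P\|\le\|u\|$.

**Signs of $u$.** Put $\rho=\theta/(1-\theta)$ and $c_j=\pi(j)\bar P(j,j+1)$ for $0\le j<L$. Detailed balance gives $c_j=c_0\rho^j$ and $\sum_jc_j=1/2$. For interior $x$, define
$$z_x(y)=\pi(y)\big(\mathbf 1_{\{y>x\}}+\theta\mathbf 1_{\{y=x\}}\big),\qquad w_x=(1-\theta)c_x,\qquad t_x=2\sum_{j\ge x}c_j .$$
The vector $z_x$ has mass $t_x$ and satisfies $z_x-z_x\bar P=w_x(\delta_{x+1}-\delta_{x-1})$. Therefore
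$$u=\frac{z_x-t_x\pi}{w_x}-\frac{z_{x'}-t_{x'}\pi}{w_{x'}} .$$
The ratio $t_x/w_x$ is proportional to $\sum_{i=0}^{L-1-x}\rho^i$, so it decreases in $x$. The ratio $(1-t_x)/w_x$ is proportional to $\sum_{i=1}^x\rho^{-i}$, so it increases in $x$. It follows that $u(x-1)\le0$ and $u(x'+1)\le0$.

For $x<y<x'$,
$$u(y)=\pi(y)\Big(\frac{1-t_x}{w_x}+\frac{t_{x'}}{w_{x'}}\Big)>0. \tag{14}$$
If $x'=x+1$, then
$$u(x)=\pi(x)\frac{\theta-2c_{L-1}}{w_x},\qquad u(x+1)=\pi(x+1)\frac{1-\theta-2c_0}{w_{x+1}} .$$
Both values are nonnegative, because $2c_{L-1}\le c_{L-1}/(c_{L-2}+c_{L-1})=\theta$ and $2c_0\le c_0/(c_0+c_1)=1-\theta$. In all cases, $u(y)\xi(y)\ge0$ for every $y$.

**Contraction.** Let $S$ be the support of $\xi$. Inequality (5), applied to $\bar P$, gives $4=\sum_S|\xi|\le2\sum_S|u|$. Moreover,
$$\|u\|^2-\|u\bar P\|^2=2\sum_Su\,\xi-\|\xi\|^2 .$$
If $x'\ne x+2$, the right side equals $2\sum_S|u|-4\ge0$.

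If $x'=x+2$, it equals $2\sum_S|u|+2u(x+1)-6$. This is again nonnegative, because (14) and $1-t_x\ge2c_{x-1}$ give
$$u(x+1)=(1+\rho)^2(1-t_x)+(1+\rho^{-1})^2t_{x+2}\ge(1-t_x)+2c_x+2c_{x+1}+t_{x+2}=1 .$$
We conclude that $R_1<R_0$, that is, $W_1<V_0$.

**The limit.** Let a dot denote the derivative in $\theta$, so that $u_s=\dot\pi$. By (2) and (4),
$$W_1=V_1+\mathcal I^{-1}\Big(2\sum_y\dot\pi(y)\xi_s(y)-\|\xi_s\|^2\Big).$$
As $\varepsilon\to0$ and then $L\to\infty$, the computations in [2, Appendices C.5 and C.6] give
$$V_0\to\frac{\rho(1+\rho)}{1-\rho},\qquad V_1\to\frac{\rho^2(1+3\rho)}{1-\rho^2},\qquad\mathcal I^{-1}\to\frac{2\rho}{(1+\rho)^3},\qquad\|\xi_s\|^2\to\frac{(1-\rho^2)^2}2 .$$
In this limit, $\pi(0)=(1-\rho)/2$ and $\pi(x)=(1-\rho^2)\rho^{x-1}/2$ for $x\ge1$. Both $\pi$ and $\dot\pi$ decay geometrically, uniformly in $L$, and $\dot\rho=(1+\rho)^2$. The remaining sum therefore tends to
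$$\sum_{x\ge1}\pi(x)\big(\dot\pi(x+1)-\dot\pi(x-1)\big)=-\pi(1)\dot\pi(0)+\dot\rho\sum_{x\ge1}\pi(x)^2=\frac{(1+\rho)^2(1-\rho^2)}2 .$$
Substitution gives $V_0-W_1\to3\rho^3/(1+\rho)$. Dividing by the limit of $V_0$ completes the proof. ∎
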